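# Learning When to Explore in POMDPs: A Horizon-Free Competitive Rule for Exogenous Hidden States with Noisy Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing a changing hidden state must decide when information is worth its price. We study POMDPs in which the hidden state follows an arbitrary Markov chain that the agent cannot influence. Before any decision, the agent may pay $\kappa$ for a noisy *check* that names the current state with probability at least $3/4$. We analyze a rule that does no planning: add up the expected loss of acting greedily, relative to a privileged expert, and check whenever the sum reaches $\kappa$.

If every sensor costs at least $\lambda$ per bit of log-likelihood evidence, the regret of this rule, including sensing costs, is at most $\max\{8,160\kappa/\lambda\}$ times that of the Bayes-optimal policy. This factor holds for every horizon, prior, transition law and loss function, and its order is optimal among rules that do not know the future model. When actions also return their own feedback, we obtain a factor $O(\log\log T)$ over $T$ rounds, for fixed prices, a fixed action gap and bounded feedback likelihood ratios. Without such feedback, a decoder learned from privileged information can replace the posterior at an additive cost, which gives a polynomial-time learner for tabular models.

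## 1. Introduction

A courier drives across town every morning and can pay for an unreliable traffic report before leaving. Some roads close for an hour and others for a month, and some conditions are harmless today but make a closure likely next week. Buying a report every day is wasteful. Never buying one can leave the courier on a bad route indefinitely. When should the courier buy?

In meta-reinforcement learning the hidden state is fixed, so an agent can explore first and exploit afterwards (Liu et al., 2021). Xie et al. (2024) observed that a changing hidden state forces the agent to interleave the two, and they identified deciding *when* to explore as the central difficulty. Their algorithm, PROBE, rewards information about privileged training signals and leaves the timing to reinforcement learning. This raises a basic question. Does good timing require solving the POMDP, or can it be read from the agent's present uncertainty?

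Planning appears to be necessary. A reading can be worth far less than its price today and still pay for itself over the next thousand decisions. Noisy readings also never settle a question, so the right number of confirmations depends on how long an error would persist. One could make each check nearly exact by repeating it $O(\log T)$ times, but that multiplies its price by $\log T$.

We show that planning can be dispensed with, at the cost of a factor independent of the horizon. Our rule, TALLY, computes in each round how much the privileged information would be worth for the current decision. It checks when these values add up to the price of a check. Throughout, the hidden state evolves independently of the agent, and the check concerns the whole hidden state. Our contributions are as follows.

1. **A horizon-free guarantee.** Suppose actions do not affect what is observed for free. Then TALLY is within a factor $O(1+\kappa/\lambda)$ of the Bayes-optimal regret, on every instance whose sensors cost at least $\lambda$ per bit of evidence (Theorem 5.3).
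2. **Action-dependent feedback.** With an action gap and bounded feedback likelihood ratios, the factor grows only as $\log\log T$ (Theorem 5.4).
3. **Learning.** In the setting of the first result, an accurate supervised decoder of the state suffices (Theorem 5.5).
4. **Limits.** No rule that is ignorant of the future model improves on the order $\kappa/\lambda$. The guarantee also fails if evidence is replaced by Shannon information, or if the check reports only the expert's action (Section 6).

## 2. Related Work

Revealing hidden states during training makes tabular POMDPs statistically tractable, given a planning oracle (Lee et al., 2023). The theoretical analysis of Xie et al. (2024) likewise concerns an exact optimizer over history-dependent policies. Algorithms that avoid such oracles rely on informative observations and give additive guarantees, often in quasi-polynomial time (Golowich et al., 2022; Cai et al., 2024; Dobson et al., 2026). In our setting the free observations may be useless, and the guarantee is multiplicative. It remains meaningful when the optimal regret is of order $\sqrt T$, of order $\log T$, or far below one.

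Greedy use of an expert's action values goes back to Littman et al. (1995), and the value of perfect information to Howard (1966). Armstrong-Crews and Veloso (2007) and Krale et al. (2023) combine such ideas with exact paid measurements. Banerjee and Veeravalli (2012) give asymptotically optimal observation schedules for detecting a single change. Min and Russo (2023) bound regret in changing environments through an entropy rate, without comparing it to the Bayes-optimal regret. Multiplicative comparisons with the Bayes-optimal policy have been studied for the reward of restless bandits with independent arms (Guha et al., 2010) and for the regret of static bandits (Guha & Munagala, 2014). We know of no earlier horizon-free comparison for arbitrary hidden Markov dynamics and noisy sensing.

The balancing principle behind TALLY is classical. It appears in rent-or-buy problems (Karlin et al., 1988), acknowledgment scheduling (Dooly et al., 2001) and inventory control (Levi et al., 2007). Our contribution is to prove that it remains competitive when a purchase only weakens the uncertainty and the competitor holds private evidence. The proof combines Doeblin's coupling (Lindvall, 1992), a change of measure, and the covering argument behind the Hardy–Littlewood maximal inequality.

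## 3. Preliminaries and Problem Setup

The state space $\mathcal S$, action space $\mathcal A$, observation space $\mathcal O$ and all sensor alphabets are finite. Starting from a fixed $s_0$, each round $t=1,\dots,T$ has three steps.

1. Nature draws $(s_t,o_t)\sim P_t(\cdot\mid s_{t-1})$. The agent sees the free observation $o_t$.
2. The agent adaptively buys finitely many readings from a menu of sensors, which may depend on $t$. A sensor $e$ has a price and returns $y\sim q_e(\cdot\mid s_t)$ with fresh noise.
3. The agent chooses $a_t$ and incurs an unobserved loss $\ell_t(s_t,a_t)\ge0$, where $\min_a\ell_t(s,a)=0$ for all $s$.

The kernels $P_t$ are arbitrary, and we make no mixing or stationarity assumption. An action can be a whole plan, such as a route.

Let $\mathrm{Loss}(\pi)$ and $\mathrm{Spend}(\pi)$ be the expected total loss and expected total payment of a history-dependent policy $\pi$. Define
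$$\mathrm{Reg}(\pi)=\mathrm{Loss}(\pi)+\mathrm{Spend}(\pi),\qquad \mathrm{OPT}=\inf_\pi\mathrm{Reg}(\pi).$$
An expert who sees $s_t$ has no loss and pays nothing. So $\mathrm{Reg}$ is the regret against that expert, and $\mathrm{OPT}$ is the regret of the Bayes-optimal policy, which knows the entire model.

### 3.1. Measuring Evidence

The *evidence* in a reading $y$ from sensor $e$ is
$$\iota_e(y)=\log_2\frac{\max_s q_e(y\mid s)}{\min_s q_e(y\mid s)}\in[0,\infty].$$
This is the largest change that $y$ causes in the log-odds between two states. We write $\mathrm{Bits}(\pi)$ for the expected total evidence in the readings that $\pi$ buys. Free observations are not counted.

### 3.2. Action-Dependent Feedback

In the *feedback model*, the agent also sees $z_t\sim g_t(\cdot\mid s_t,a_t)$ after acting. For example, driving a road gives a noisy signal about that road. Only Theorem 5.4 uses this model.

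## 4. Exploration from the Value of Privileged Information

### 4.1. A Task-Relevant Measure of Uncertainty

Let $\beta_t$ be the posterior of $s_t$ after seeing $o_t$ and before buying anything in round $t$. Define
$$r_t=\min_a\sum_s\beta_t(s)\,\ell_t(s,a).\tag{1}$$
This is the amount that privileged information would save on the current decision. Like the information bottleneck in PROBE, it ignores uncertainty that does not affect that decision. It is measured in the same units as prices, so the two can be compared directly.

**Algorithm 1** TALLY with threshold $\theta$

> Set $D=0$. For $t=1,2,\dots$:
> 1. Observe $o_t$, update the posterior, and set $D\leftarrow D+r_t$.
> 2. If $D\ge\theta$, buy one check, update the posterior, and set $D\leftarrow0$.
> 3. Play an action of least posterior expected loss.

### 4.2. General Losses

If the losses in round $t$ can exceed the check price $\kappa$, we divide the round into $k=\lceil\max\ell_t/\kappa\rceil$ sub-rounds. They share one state, have loss $\ell_t/k$ each, and bring no further free observations. We run Algorithm 1 on the sub-rounds and execute only the last action. This convention is used in Theorem 5.3.

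### 4.3. Practical Implementation

TALLY needs only a filter for the current state. It can use a decoder in place of the posterior, trained by supervised learning on privileged states. Its cost per round, or per sub-round, is at most two decoder calls and two minimizations as in (1).

## 5. Theoretical Analysis of TALLY

**Assumption 5.1 (Noisy check).** In every round the agent can buy, at price $\kappa>0$, a *check* whose output equals $s_t$ with probability at least $3/4$, whatever the value of $s_t$.

A batch of readings followed by an estimator counts as a check.

**Assumption 5.2 (Evidence has a price).** For some $\lambda>0$, every sensor $e$ on the menu costs at least $\lambda\max_s\mathbb E_{y\sim q_e(\cdot\mid s)}[\iota_e(y)]$.

**Regret bound.** Our main theorem compares TALLY with every policy at once.

**Theorem 5.3.** *In the model without feedback, under Assumption 5.1, TALLY with $\theta=\kappa$ satisfies*
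$$\mathrm{Reg}(\mathrm{TALLY})\le 8\,\mathrm{Loss}(\pi)+160\,\kappa\,\mathrm{Bits}(\pi)\tag{2}$$
*for every policy $\pi$, including policies that use sensors absent from the menu. If Assumption 5.2 also holds, then*
$$\mathrm{Reg}(\mathrm{TALLY})\le\max\{8,\,160\kappa/\lambda\}\cdot\mathrm{OPT}.$$

For example, suppose the menu has one sensor, with likelihood ratios at most $2^b$, whose output distributions at distinct states are at least $\gamma$ apart in total variation. Maximum likelihood from $n$ readings errs with probability at most $|\mathcal S|e^{-n\gamma^2/2}$. The ratio is therefore $O(b\gamma^{-2}\log|\mathcal S|)$, whatever the sensor's price, the dynamics, the losses and the horizon.

**Feedback.** With action-dependent feedback, a competitor can also explore by acting differently from us. We assume that such deviations have a cost.

**Theorem 5.4.** *In the feedback model, suppose that Assumption 5.1 holds and losses lie in $[0,1]$. Suppose also that, for some $b\ge1$ and $\Delta\in(0,1]$,*
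$$g_t(z\mid s,a)\le2^b g_t(z\mid s',a),\qquad \ell_t(s,a)+\ell_t(s,a')\ge\Delta$$
*for all $t,z,s,s'$ and all $a\ne a'$. Fix $0<\theta\le\Delta/(640b)$ and let $\Lambda=1+\lfloor\log_2T\rfloor$. Replace each check in TALLY by a plurality vote of $O(\log(\Lambda/\theta))$ checks, as specified in Appendix C, at total price $\kappa'$. Then, for every $\pi$,*
$$\mathrm{Reg}(\mathrm{TALLY})\le(2\theta+\kappa')\Big(\frac{13}{\theta}\,\mathrm{Loss}(\pi)+160\,\mathrm{Bits}(\pi)\Big).$$
*Under Assumption 5.2, with $\kappa,\lambda,\theta$ fixed, the ratio to $\mathrm{OPT}$ is $O(\log\log T)$.*

**Learning.** Suppose TALLY runs with a decoder. Let $\varepsilon$ be the expected total variation distance between decoder and posterior along TALLY's own run, summed over steps 1 and 3 of all rounds.

**Theorem 5.5.** *In the model without feedback, suppose that Assumption 5.1 holds and all losses are at most $\kappa$. With a decoder, (2) holds with $3\kappa\varepsilon$ added to the right side.*

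*If the losses are known and the kernels are unknown, then $n$ training runs with revealed states and a check in every round suffice to construct a decoder with*
$$\mathbb E[3\kappa\varepsilon]\le24\,\kappa\,T^2|\mathcal S|\sqrt{|\mathcal O|/n}.$$
*Training and execution take time polynomial in $n,T,|\mathcal S|,|\mathcal A|,|\mathcal O|$.*

The proofs are in Appendices A–C. The idea is to run TALLY and a competitor on the same hidden path, and to issue a token for each bit of the competitor's private evidence. Rounds in which TALLY has not yet answered the recent tokens with enough correct checks are charged to those tokens.

For any other round, we draw a second path from TALLY's posterior and let it merge with the true path backwards in time. The competitor's action must lose at least $r_t$ on this second path, on average. Treating the second path as the truth costs a likelihood ratio exponential in the number of tokens since the paths separated. However, most of TALLY's checks since then must have been wrong about the second path, and that is unlikely enough to pay for the ratio.

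## 6. Limits of the Guarantee

Three examples show which features of Theorem 5.3 are needed. Their proofs are in Appendix D.

### 6.1. Dependence on the Price

Call a rule *online* if its behavior in round $t$ depends on the model only through rounds $1,\dots,t$. The rule of Theorem 5.3 is online.

**Proposition 6.1.** *Let $\lambda=1$ and $\kappa\ge3$. If an online rule has regret at most $\rho\cdot\mathrm{OPT}$ on all instances satisfying Assumptions 5.1 and 5.2, then $\rho=\Omega(\kappa)$.*

### 6.2. The Measure of Information

Shannon information cannot replace $\mathrm{Bits}$ in (2).

**Proposition 6.2.** *There is an instance satisfying Assumption 5.1 on which every policy that uses only the check has regret $\Omega(\kappa\log T)$, while one exact reading, carrying one Shannon bit, gives zero loss.*

### 6.3. Checking Only What the Expert Uses

Task-relevant uncertainty is enough to decide *when* to look. It is not enough to decide *what* to look at, because features that the expert never uses can predict when its action will change.

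**Proposition 6.3.** *There is an instance with $0$–$1$ losses on which every policy whose only sensor reports the expert's current action, exactly and at price 1, has regret $\Omega(\sqrt T)$. On the same instance, a policy with a noisy sensor of the state has $\mathrm{Loss}\le1$ and $\mathrm{Bits}\le2\log_2T$.*

## 7. Discussion

For exogenous hidden states with a noisy check and priced evidence, near-optimal timing of exploration needs only a filter and a running sum. Privileged information then has a simple role, which is to supervise the filter.

**Limitations and future work.** We do not cover hidden states that the agent controls, such as its own unobserved position. The state must stay fixed while a check is taken, so travel to a sign is modeled only through its price. The check must cover the whole state, and $\kappa/\lambda$ can be large when some states are hard to distinguish. We have not optimized the constants or run experiments. We do not know whether the factor $\log\log T$ in Theorem 5.4 is necessary.

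## Impact Statement

This work is theoretical. Its guarantees hold in expectation under the stated model, and they do not protect against hazards that the model omits.

## A. Comparing Two Agents

This appendix applies with or without feedback. It uses only two facts about TALLY: its decisions are functions of its own history, and it buys at most one check per round. It therefore also covers TALLY with a decoder. Throughout, $r_t$ denotes (1) under the true posterior.

### A.1. The Joint Experiment

Fix a competitor $\pi$ with $\mathrm{Bits}(\pi)<\infty$. By conditioning on its random seed, we may assume that it is deterministic. Run both agents on the same states and free observations, with independent sensor noise. In the feedback model, draw a feedback value independently for each pair $(t,a)$, and show each agent the value for its own action. Each agent's run has its usual law. We write $a_t$ for TALLY's action and $a_t^*$ for the competitor's.

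Let $\mathcal G$ be the $\sigma$-field generated by all states, free observations and feedback values, together with the competitor's entire run. Since TALLY's checks use fresh noise:

> **(★)** Given $\mathcal G$ and TALLY's past, each check is wrong with probability at most $\delta$.

Here $\delta=1/4$, except in Appendix C, where it is smaller.

Let $X_t$ be TALLY's history just after $o_t$, and let $Y_t$ be the competitor's history when it chooses $a_t^*$.

**Epochs.** Round $t$ belongs to epoch $i$ if TALLY made exactly $i$ checks before round $t$. Let $N$ be the total number of checks, and let $n(v,t)$ be the number in rounds $v,\dots,t-1$.

**Signs.** For a state path $x$, set $\sigma_w(x)=0$ if TALLY makes no check in round $w$. Otherwise, set $\sigma_w(x)=-1$ if the check outputs $x_w$, and $\sigma_w(x)=+1$ if it does not. Write
$$\Gamma(v,t;x)=\sum_{v\le w<t}\sigma_w(x).$$

**Tokens.** Let $c_v$ be the total evidence in the competitor's readings in round $v$. In the feedback model, add $b$ to $c_v$ whenever $v\ge2$ and $a_{v-1}\ne a^*_{v-1}$. Put $J_t=\lfloor c_1+\dots+c_t\rfloor$ and $J_0=0$, and place $J_t-J_{t-1}$ tokens in round $t$. For $u\le t$,
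$$\sum_{u<v\le t}c_v\le J_t-J_u+1.\tag{3}$$
For fixed $t$ and $1\le m\le J_t$, let $v_m$ be the round of the $m$-th most recent token. Call round $t$ **settled** if, for every $1\le m\le J_t$,
$$n(v_m,t)\ge8m\qquad\text{and}\qquad\Gamma(v_m,t;s)\le-\tfrac14n(v_m,t),\tag{4}$$
where $s$ is the true path.

### A.2. Unsettled Rounds

**Lemma A.1.** *The expected number of epochs containing an unsettled round is at most $40\,\mathbb E J_T$.*

*Proof.* Suppose the first condition in (4) fails for a round in epoch $i$. The interval of epochs from that of $v_m$ to $i$ has $n(v_m,t)+1\le8m$ members and contains at least $m$ tokens.

Take the largest such $i$ and one of its intervals. Then take the largest such epoch to the left of that interval, and continue. The chosen intervals are disjoint and cover all such epochs, so there are at most $8J_T$ of these epochs.

For the second condition, fix a token index $j$. Whether token $j$ is placed in round $v$ is determined by $\mathcal G$ and TALLY's past before its check in round $v$. If the token is placed, list the signs of the checks from that round onwards, and pad the list with $-1$'s.

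By (★), each sign has conditional mean at most $-1/2$. By the Azuma–Hoeffding inequality, the first $n$ signs sum to more than $-n/4$ with probability at most $e^{-n/32}$. Each such $n\ge1$ accounts for at most one epoch, and $\sum_{n\ge1}e^{-n/32}\le32$. Summing over tokens gives at most $32\,\mathbb EJ_T$ further epochs. ∎

### A.3. Settled Rounds

Call $m\in\{1,\dots,J_t\}$ *misleading for a path $x$* if
$$n(v_m,t)\ge8m\qquad\text{and}\qquad\Gamma(v_m,t;x)\ge\tfrac14n(v_m,t).$$
For an event $F$ determined by $X_t$, define
$$W_t(x)=2+\mathbf 1_F\cdot\max\{2^{m+1}: m\text{ is misleading for }x\},$$
where the maximum of the empty set is $0$. This is a function of $x$, $X_t$ and $Y_t$.

**Lemma A.2.** *For every $t$ and every such $F$,*
$$\mathbb E\big[r_t\,\mathbf 1_F\,\mathbf 1\{t\text{ is settled}\}\big]\le\mathbb E\big[\ell_t(s_t,a_t^*)\,W_t(s)\big].$$

*Proof.* Write $X=X_t$ and $Y=Y_t$, and consider paths up to time $t$.

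**Step 1: a second path.** Given $X$, the probability of a path is proportional to a product of factors, each involving at most two consecutive states. The posterior is therefore a Markov chain, also when read backwards in time.

Given $X$, draw $s_t$ and $s'_t$ independently from the posterior. Run both backwards with the posterior's backward kernels, independently until they meet and together afterwards. Each of the paths $s$ and $s'$ has the posterior law. The path $s$ follows its own kernel regardless of $s'$, so it is independent of $s'_t$ given $X$.

Now draw $Y$ from its conditional law $L(\cdot\mid s,X)$ in the joint experiment. Then $(s,X,Y)$ has its true law, and $s'_t$ is independent of $(s,Y)$ given $X$. The action $a_t^*$ is a function of $Y$, so (1) gives
$$r_t\le\mathbb E\big[\ell_t(s'_t,a_t^*)\mid s,X,Y\big].\tag{5}$$

**Step 2: the likelihood ratio.** The probability $L(Y\mid s,X)$ is a product of the following factors:

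- a consistency indicator that does not involve $s$;
- a factor $q_e(y\mid s_v)$ for each reading of the competitor;
- a factor $g_v(z\mid s_v,a_v^*)$ for each round $v<t$ with $a_v^*\ne a_v$, in the feedback model.

When the two actions agree, the competitor's feedback is already part of $X$.

Let $u\ge0$ be the last time at which $s_u=s'_u$. The paths agree up to $u$ and differ in every round of $(u,t]$. Put $m=J_t-J_u$. By the definition of $c_v$ and by (3),
$$L(Y\mid s,X)\le2^{m+1}L(Y\mid s',X).$$

**Step 3: the checks.** Suppose that $t$ is settled for $s$ and that $m\ge1$. Then $v_m>u$, so no check in rounds $v_m,\dots,t-1$ can agree with both paths. Hence $\sigma_w(s')\ge-\sigma_w(s)$ in those rounds. By (4), $m$ is misleading for $s'$. Including the case $m=0$, we obtain
$$\mathbf 1_F\,\mathbf 1\{t\text{ is settled for }s\}\,L(Y\mid s,X)\le W_t(s')\,L(Y\mid s',X).$$

Multiply by $\ell_t(s'_t,a_t^*)$, sum over $Y$, and average over $(s,s',X)$. By (5), the left side is at least the left side of the lemma. The right side no longer involves $s$. In it, $(s',X)$ has the true law and $Y$ is drawn from $L(\cdot\mid s',X)$, so it equals the right side of the lemma. ∎

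## B. Proofs of Theorems 5.3 and 5.5

**Losses at most $\kappa$.** Apply Lemma A.2 with $F$ the whole space. If $m$ is misleading for $s$, then $\Gamma(v_m,t;s)\ge2m$. Therefore
$$W_t(s)\le2+\sum_{m=1}^{J_t}2^{1-m}\,2^{\Gamma(v_m,t;s)}.$$

Without feedback, $J_t$ and the rounds $v_m$ are $\mathcal G$-measurable. By (★), each factor $2^{\sigma_w(s)}$ has conditional mean at most $1$, since $\frac14\cdot2+\frac34\cdot\frac12<1$. Hence $\mathbb E[W_t(s)\mid\mathcal G]\le4$. The competitor's loss is also $\mathcal G$-measurable, so
$$\mathbb E\sum_{t\text{ settled}}r_t\le4\,\mathrm{Loss}(\pi).\tag{6}$$

Let $\hat r_t\in[0,\kappa]$ be the value computed from the decoder, and let $\hat S=\mathbb E\sum_t\hat r_t$. Write $\varepsilon=\varepsilon_1+\varepsilon_2$ for the decoder errors at steps 1 and 3 of the algorithm. Then $\mathbb E\sum_t|\hat r_t-r_t|\le\kappa\varepsilon_1$.

The values $\hat r_t$ sum to at most $2\kappa$ in each epoch, and $\mathbb EJ_T\le\mathrm{Bits}(\pi)$. By (6) and Lemma A.1,
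$$\hat S\le4\,\mathrm{Loss}(\pi)+80\kappa\,\mathrm{Bits}(\pi)+\kappa\varepsilon_1.$$

Each check ends an epoch whose sum is at least $\kappa$, so $\mathrm{Spend}(\mathrm{TALLY})\le\hat S$. Given $X_t$, the action that is greedy for the true posterior at step 3 has expected loss at most $r_t$. The decoder's action adds at most $2\kappa$ times the total variation error. Thus
$$\mathrm{Loss}(\mathrm{TALLY})\le\hat S+\kappa\varepsilon_1+2\kappa\varepsilon_2.$$
Adding these bounds proves the first claim of Theorem 5.5. Taking $\varepsilon=0$ gives (2).

**General losses.** In the subdivided problem of Section 4.2, the competitor can buy its readings in the first sub-round and repeat its action. This leaves its Loss and Bits unchanged. TALLY's last action is greedy given the most information. Its expected loss under $\ell_t$ is therefore at most that of each earlier sub-round action, and hence at most their average. So (2) transfers to the original problem.

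**The ratio.** Under Assumption 5.2, conditioning on the state and the past before each purchase gives $\lambda\,\mathrm{Bits}(\pi)\le\mathrm{Spend}(\pi)$. This completes the proof of Theorem 5.3.

**The tabular decoder.** Estimate the $T$ kernels $P_t$ and the $T$ check kernels by empirical frequencies, filling unvisited rows arbitrarily. Use the Bayes filter of the estimated model as the decoder, with arbitrary output on histories of estimated probability zero.

Each row has at most $d=|\mathcal S||\mathcal O|$ outcomes. Given $k$ samples, its expected total variation error is at most $\sqrt{d/(1+k)}$. A row visited with probability $p>0$ has $\mathbb E[1/(1+k)]\le1/(np)$. Weighting by $p$ and summing over rows, each kernel contributes at most $\sqrt{|\mathcal S|d/n}$.

Let $\eta$ be the total variation distance between the true and estimated laws of all states, free observations and potential check outputs. A step-by-step coupling gives
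$$\mathbb E\eta\le2T|\mathcal S|\sqrt{|\mathcal O|/n}.$$

Given the training data, each history of TALLY is a fixed function of these variables. Two joint laws at distance $\eta$ have conditional laws at expected distance at most $2\eta$. Summing over $2T$ decoder calls gives $\varepsilon\le4T\eta$, which proves the second claim of Theorem 5.5. ∎

## C. Proof of Theorem 5.4

Set
$$G=32\Lambda,\qquad R=(2\Lambda G^2)^4,\qquad\delta=\min\{\theta,\,1/(1+R)\}.$$
By Hoeffding's inequality, a plurality vote of $\lceil8\ln(1/\delta)\rceil$ checks is wrong with probability at most $\delta$. We treat this vote as a single check of price $\kappa'$.

The token times now depend on TALLY's actions, so they are no longer $\mathcal G$-measurable. We will instead take a weighted sum over all the checks at which a misleading run could begin.

For a check in round $w<t$, let $K(w,t)$ be the number of checks in rounds $w'\le w$ with
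$$\lfloor\log_2(t-w')\rfloor=\lfloor\log_2(t-w)\rfloor.$$
There are at most $\Lambda$ such scales, so on every run
$$\sum_{\text{checks }w<t}K(w,t)^{-2}\le2\Lambda.\tag{7}$$
Let $F_t$ be the event that $K(w,t)\le G^{n(w,t)}$ for every check $w<t$. It is determined by $X_t$.

**Lemma C.1.** *At most $N/8$ epochs contain a round $t$ at which $F_t$ fails.*

*Proof.* Suppose $w$ witnesses a failure at $t$. Put $k=\lfloor\log_2(t-w)\rfloor$ and $n=n(w,t)\ge1$. Then $(w-2^k,w]$ contains more than $G^n$ checks, while $[w,w+2^k)$ contains at most $n$. Call a check with these two properties *$(k,n)$-exposed*. The pair $(w,n)$ determines the epoch of $t$.

A given check lies in the backward interval of at most $n$ checks that are $(k,n)$-exposed, because all of them lie in the forward interval of the earliest one. Double counting shows that at most $nN/G^n$ checks are $(k,n)$-exposed. Summing over $k$ and $n$ gives at most $4\Lambda N/G=N/8$ epochs. ∎

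**Lemma C.2.** *With $F=F_t$, we have $\mathbb E[W_t(s)\mid\mathcal G]\le6$.*

*Proof.* Suppose that $F_t$ holds and $m$ is misleading for $s$. Let $w$ be the first check at or after $v_m$, and let $n=n(w,t)\ge8m$. Then
$$R^{\Gamma(w,t;s)}\ge(2\Lambda G^2)^n\ge2^m\Lambda\,K(w,t)^2.$$
Consequently,
$$W_t(s)\le2+\frac2\Lambda\sum_{\text{checks }w<t}K(w,t)^{-2}\,R^{\Gamma(w,t;s)}.$$

The decision to check in round $w$ and the number $K(w,t)$ are both known before that check's output is drawn. By (★), each factor $R^{\sigma_{w'}(s)}$ has conditional mean at most $1$, since $\delta R+(1-\delta)/R\le1$. We may therefore replace $R^{\Gamma(w,t;s)}$ by $1$ when bounding the conditional expectation. Equation (7) finishes the proof. ∎

Let $\rho_t=\min\{r_t,\theta\}$ and $S=\mathbb E\sum_t\rho_t$, which is finite. The values $\rho_t$ sum to at most $2\theta$ in every epoch, and to at least $\theta$ in every epoch that ends with a check. Hence $\theta\,\mathbb EN\le S$.

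In a round without a check, TALLY's conditional expected loss is $r_t=\rho_t$. In a round with a check it is at most $\delta$, since TALLY could play the best action for the reported state. Therefore
$$\mathrm{Loss}(\mathrm{TALLY})\le S+\delta\,\mathbb EN\le2S.$$

Whenever the agents choose different actions, their losses sum to at least $\Delta$. Thus
$$\mathbb EJ_T\le\mathrm{Bits}(\pi)+\frac b\Delta\big(2S+\mathrm{Loss}(\pi)\big).$$

We split the rounds into three groups. Lemmas A.2 and C.2 handle settled rounds at which $F_t$ holds, Lemma A.1 handles unsettled rounds, and Lemma C.1 handles the rest. Using $80\theta b/\Delta\le1/8$,
$$
\begin{aligned}
S&\le6\,\mathrm{Loss}(\pi)+80\theta\,\mathbb EJ_T+\tfrac14\theta\,\mathbb EN\\
&\le\tfrac{49}8\,\mathrm{Loss}(\pi)+80\theta\,\mathrm{Bits}(\pi)+\tfrac12S.
\end{aligned}
$$
So $S\le13\,\mathrm{Loss}(\pi)+160\theta\,\mathrm{Bits}(\pi)$. Finally, $\mathrm{Reg}(\mathrm{TALLY})\le(2+\kappa'/\theta)S$, which is the stated bound. The ratio to $\mathrm{OPT}$ follows from $\lambda\,\mathrm{Bits}(\pi)\le\mathrm{Spend}(\pi)$. ∎

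## D. Proofs for Section 6

All free observations in these examples are blank. The first two examples use a fixed, uniformly random hidden bit and a check that is correct with probability exactly $3/4$.

Suppose a policy buys $n$ checks in expectation. Under one of the two values of the bit, it buys at most $n$ in expectation. By the chain rule, the divergence between its transcript laws, taken in that direction, is at most $(n/2)\ln3$.

The Bretagnolle–Huber inequality states that the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Chapter 2). Every guess of the bit therefore satisfies
$$\Pr(\text{error})\ge\tfrac14\,3^{-n/2}.\tag{8}$$

**Proof of Proposition 6.1.** Take $T=2$. Round 1 has zero loss and also offers a copy of the check at price 2, which satisfies Assumption 5.2 because $\log_23<2$. Round 2 offers only the check at price $\kappa$. In one instance, round 2 has zero loss. In the other, a wrong guess of the bit in round 2 loses $\kappa^2$.

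The first instance has $\mathrm{OPT}=0$. An online rule with a finite ratio therefore buys nothing in round 1 of either instance. By (8), its regret on the second instance is at least
$$\inf_{n\ge0}\Big(\kappa n+\tfrac14\kappa^23^{-n/2}\Big)\ge\min\{\kappa\log_3\kappa,\ \kappa^{3/2}/4\}=\Omega(\kappa\log\kappa).$$
A majority vote of $\lceil16\ln\kappa\rceil$ cheap readings errs with probability at most $\kappa^{-2}$. Hence $\mathrm{OPT}=O(\log\kappa)$. ∎

**Proof of Proposition 6.2.** Let a wrong guess lose $\kappa$ in each of $T$ rounds. By (8), the regret is at least
$$\inf_{n\ge0}\ \kappa\big(n+\tfrac14T3^{-n/2}\big)=\Omega(\kappa\log T).$$
One exact reading of the bit gives zero loss. ∎

**Proof of Proposition 6.3.** Let $T\ge4$ be even. The hidden state is a fixed $\tau$, uniform on $\{1,\dots,T\}$, and the correct action in round $t$ is $\mathbf 1\{t\ge\tau\}$.

Consider a sensor that reports $\tau$ with probability $1-1/T$ and otherwise reports a uniformly random different value. One reading has evidence $2\log_2(T-1)$, and trusting it gives expected loss at most 1.

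For the lower bound, it suffices to consider deterministic policies. Follow the branch on which all readings are $0$, and let $k$ be the number of rounds up to $T/2$ in which the policy reads. Its expected payment is at least $k/2$.

For $t\le T/2$, let $d_t$ be the time since the last reading on this branch, measured from time $0$ if there was none. The events $\{t-d_t<\tau\le t\}$ and $\{\tau>t\}$ produce the same history and require opposite actions. Both have probability at least $d_t/T$, so the expected loss in round $t$ is at least $d_t/T$.

At most $k+1$ rounds share any value of $d_t$. Hence at least $T/4$ rounds have $d_t\ge\lfloor T/(4(k+1))\rfloor$, and the regret is at least
$$\frac k2+\frac14\Big\lfloor\frac{T}{4(k+1)}\Big\rfloor=\Omega(\sqrt T).\qquad∎$$
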